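\documentclass[11pt]{article}

\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times,url}
\usepackage{boxedminipage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\thmref}[1]{Theorem~\ref{#1}}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\DeclareMathOperator{\Round}{Round}

\newenvironment{myalgo}[1]%
{\begin{center}\begin{boxedminipage}{0.9\linewidth}
\begin{center}\textbf{\texttt{#1}}\end{center}
\rm\begin{tabbing}
....\=...\=...\=...\=...\= \+ \kill}%
{\end{tabbing}\end{boxedminipage}\end{center}}

\title{Non-Convex Losses without Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Variance reduction can minimize a convex average of $n$ non-convex losses, but its analysis depends on a norm. We determine the complexity of this problem when curvature is measured against an arbitrary known convex function $h$, which need not even be differentiable. If the curvature of each loss relative to $h$ lies in $[-\ell,L]$ and that of the average is at least $\lambda$, then $\tilde O(n+(L+\sqrt{n\ell L})/\lambda)$ gradients suffice. For every $0\le\ell\le L$, no randomized algorithm improves on this by more than logarithmic factors, even when $h$ is the entropy.
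\end{abstract}

\section{Introduction}

Training a model on $n$ examples usually means solving a problem of the form
\[
\min_{w\in W} P(w) := \frac1n\sum_{i=1}^n \phi_i(w) ~,
\]
where $W\subset\reals^d$ is convex. Suppose that $P$ is $\lambda$-strongly convex and that each $\phi_i$ is $L$-smooth. Shalev-Shwartz~\cite{Shalev15} showed that a dual-free form of SDCA converges linearly even if the $\phi_i$ are not convex. His bound is $\tilde O(n+L^2/\lambda^2)$ gradients, against $\tilde O(n+L/\lambda)$ for convex losses, and he asked whether it can be improved. Later work brought it down to $\tilde O(n+n^{3/4}\sqrt{L/\lambda})$~\cite{Shalev16,AllenZhu18}. These results are tied to the Euclidean norm, which they use to turn smoothness into a bound on the variance.

In this paper we find the price of non-convex losses when there is no norm. We are given a convex \emph{reference function} $h$ and numbers $0\le\ell\le L$ and $0\le\lambda\le L$, and we assume that
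\begin{equation}\label{eqn:assume}
\phi_i+\ell h,\qquad Lh-\phi_i,\qquad P-\lambda h\qquad\text{are convex on $W$, for all $i$.}
\end{equation}
This is relative smoothness and relative strong convexity~\cite{BBT17,LFN18}. The choice $h=\frac12\|w\|^2$ gives the usual setting. The choice $h=-\sum_j\log w_j$ covers the losses $-c_i\log\ip{a_i}{w}$ with non-negative vectors $a_i$ and signed weights $c_i\in[-\ell,L]$. Kinks are allowed as well: $h=\sum_j|\ip{a_j}{w}-b_j|$ covers the losses $\sum_j c_{ij}|\ip{a_j}{w}-b_j|$ with $c_{ij}\in[-\ell,L]$.

We show that the number of gradients needed under \eqref{eqn:assume} is
\[
\tilde\Theta\left(n+\frac{L+\sqrt{n\ell L}}{\lambda}\right) ~.
\]
The upper bound holds for every bounded convex $h$. No smoothness, strong convexity or condition number of $h$ enters it, not even through a logarithm. The lower bound holds for all randomized algorithms, with $h$ the negative entropy in polynomial dimension. Thus non-convexity is free as long as $\ell\le L/n$. At $\ell=L$ the complexity is $\tilde\Theta(n+\sqrt n\,L/\lambda)$, so for large $L/\lambda$ variance reduction saves a factor of $\sqrt n$ over the full gradient method and nothing more can be saved. These are statements about the number of gradients. The function $h$ is known and computations with it are not counted, and our steps cost more than ordinary mirror descent steps.

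The algorithm has three ingredients. Its mirror map is a sum of dilated copies of $h$ around the current anchor point, and this replaces the variance bound. Its iterates are randomly rounded to points near which $h$ is almost affine, and this removes all regularity assumptions. Finally, each epoch acts in expectation as an exact proximal point step, and this gives the $\sqrt n$ rate.

\paragraph{Related work:}
Our gradient estimate is a variant of the one in SVRG~\cite{JZ13}. Separate upper and lower curvature bounds for non-convex losses were used in~\cite{AY16}. Under relative smoothness, the full gradient method uses $\tilde O(nL/\lambda)$ gradients~\cite{LFN18}. For convex losses, Dragomir, Even and Hendrikx~\cite{DEH21} obtain $\tilde O(n+\mathcal{G}L/\lambda)$, where $\mathcal G$ is a ``gain'' that they control by the condition number of $h$, or asymptotically by its higher derivatives. Zhang~\cite{Zhang24} obtains a $\sqrt n$ dependence for finding stationary points, under a local conditioning assumption on $h$. We know of no published bound for non-convex losses that improves on the full gradient method under \eqref{eqn:assume} alone. We borrow epochs of geometric length from~\cite{LJ17} and smoothing by convolution from~\cite{DBW12}. Implementing a proximal step by variance reduction, and estimating one with little bias, are ideas from~\cite{CJST19} and~\cite{ACJJS21}, both in normed settings.

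Zhou and Gu~\cite{ZG19} proved that the Euclidean $n^{3/4}$ rate is optimal for linear-span methods under average smoothness. For a single function, Dragomir et al.~\cite{DTAB22} showed that relative smoothness does not allow acceleration, using an adversarial $h$. Aguirre and Ostrovskii~\cite{AO26} showed the same for the entropy and deterministic methods. Like theirs, our hard instance starts from a maximum of shifted coordinates. Hiding a signal of size $1/\sqrt n$ in noise spread over all the losses is the idea behind the Euclidean lower bounds of Peng, Tang and Jia~\cite{PTJ26}. Our task is to do this while keeping the average convex and each loss smooth relative to the entropy. We finish with a direct sum, as in~\cite{WS16}.

\section{Variance Reduction without Norms}\label{sec:algo}

Let $W$ be a compact convex set with non-empty interior. Assume that $0\le h\le D$ and $\sup P-\inf P\le\Delta$ on $W$. (If $h$ is a barrier, take for $W$ a sublevel set that contains a good solution.) For $\lambda>0$ and a target accuracy $\epsilon$, let
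\[
\Gamma=\max\{2,\ n,\ d,\ L/\lambda,\ LD/\epsilon,\ \Delta/\epsilon\} ~.
\]
We write $D_f(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$ and $f_i=\phi_i+\ell h$. Both $f_i$ and $2Lh-f_i$ are convex.

\paragraph{Rounding.}
The problem is affine invariant, so by John's theorem we may assume that $[-1,1]^d\subset W\subset\{x:\|x\|_2\le d^{3/2}\}$. Put $\alpha=1/(4\Gamma)$ and $W_0=(1-2\alpha)W$. Let $r=\Gamma^{-c}$, where $c$ is a large absolute constant, and let $\xi$ be uniform on $[-r,r]^d$. For a convex function $M$, let $z$ be the least-norm minimizer of $\E M(z+\xi)$ over $W_0$, and define $\Round(M)=z+\xi$ with a fresh draw of $\xi$.

\paragraph{The mirror map.}
Let $\tau=\frac12\min\{1,\sqrt{L/(n\ell)}\}$, with $\tau=\frac12$ if $\ell=0$. Let $\delta=r^2$ and $N=2\lceil \log(1/\delta)/\log(1+\tau)\rceil+2$. Define $s_0=0$, $s_N=1$, and
\[
s_k=\frac{1}{1+(1+\tau)^{N/2-k}}\qquad(1\le k<N) ~.
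\]
For an anchor point $y$, the mirror map is
\[
\psi_y(x)=4L\sum_{k=1}^N\frac{1}{s_k}\,D_h\big(y+s_k(x-y),\,y\big) ~.
\]
Finally, let $\rho=4LN/n$.

\begin{myalgo}{Norm-Free SVRG($P,h,T$)}
\textbf{Goal:} Minimize $P(w)=\frac1n\sum_{i=1}^n\phi_i(w)$ over $W$\\
\textbf{Initialize:} draw $y^{(0)}$ uniformly from $[-r,r]^d$\\
\textbf{For} $j=1,\ldots,T$ \+\\
Set $y=y^{(j-1)}$ and $\theta_0=0$, and compute $\nabla P(y)$\\
\textbf{For} $t=0,1,2,\ldots$ \+\\
Let $M_t(x)=\ip{\nabla P(y)+\theta_t}{x}+(\rho-\ell)D_h(x,y)+\psi_y(x)$\\
Set $u_t=\Round(M_t)$\\
With probability $\frac1{n+1}$, set $y^{(j)}=u_t$ and end the epoch\\
Draw $i$ uniformly from $[n]$ and set $v_t=(1+2\tau)\big(\nabla f_i(u_t)-\nabla f_i(y)\big)$\\
Set $\theta_{t+1}=\big(1+\frac1n\big)\big(v_t-\nabla\psi_y(u_t)\big)$ \-\-\\
\textbf{Output:} $y^{(T)}$
\end{myalgo}

The term $k=N$ of $\psi_y$ is $4LD_h(x,y)$, so $M_t$ is convex even when $\rho<\ell$. By convexity of $D_h(\cdot,y)$ we also have
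\begin{equation}\label{eqn:psi}
0\le\psi_y(x)\le 4LN\,D_h(x,y)=n\rho\,D_h(x,y) ~.
\end{equation}
All the gradients in the algorithm exist almost surely. Indeed, $y$ and the points $y+s_k(u_t-y)$ have densities, so $h$ is differentiable at them. And $f_i$ is differentiable wherever $h$ is, because $2Lh$ is the sum of $f_i$ and another convex function.

\section{Analysis}

Our first theorem holds for every reference function.

\begin{theorem}\label{thm:upper}
Assume \eqref{eqn:assume} with $\lambda>0$, and let $W$, $h$ and $\Gamma$ be as in Section~\ref{sec:algo}. For a suitable $T$, the algorithm, stopped after at most $4(n+1)T$ inner iterations in total, uses
\[
O\left(n\log\Gamma+\frac{L+\sqrt{n\ell L}}{\lambda}\,\log^2\Gamma\right)
\]
gradients of individual losses and returns $\hat w$ with $\E[P(\hat w)]-\inf_W P\le\epsilon$.
\end{theorem}

If $P$ is only convex and $\epsilon\le LD$, we add $\frac{\epsilon}{2D}h$ to every loss and solve to accuracy $\epsilon/2$. This takes $\tilde O\big(n+(L+\sqrt{n\ell L})D/\epsilon\big)$ gradients.

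Our second theorem shows that these bounds are optimal. A \emph{query} is a pair $(i,w)\in[n]\times W$, and its answer is $(\phi_i(w),\nabla\phi_i(w))$. The algorithm knows $W$ and $h$, and may choose its queries and its output by arbitrary measurable randomized rules.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ for which the following holds. Let $n\ge1$, $0\le\ell\le L$ and $0<\lambda\le L/2$. There are $d\le(nL/\lambda)^{C_0}$, a polytope $W\subset(0,1)^d$ and $D>0$, with $h(w)=D+\sum_j w_j\log w_j\in[0,D]$ on $W$, such that every algorithm that makes at most
\[
c_0\left(n+\frac{L+\sqrt{n\ell L}}{\lambda\,\log^{14}(nL/\lambda)}\right)
\]
queries has $\E[P(\hat w)]-\min_WP\ge\lambda D$ for some $C^\infty$ losses that satisfy \eqref{eqn:assume} and $\max P-\min P\le5LD$.
\end{theorem}

For these instances and $\epsilon=\lambda D/2$, the number $\Gamma$ is polynomial in $nL/\lambda$. Hence the two theorems match up to powers of $\log(nL/\lambda)$. Since $D/\epsilon=2/\lambda$, the bound for convex $P$ is matched too.

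\subsection{An epoch as a proximal point step}

Define the convex function
\[
\omega=\rho h+\frac{2\tau}{n}\sum_{i=1}^n f_i=\mu h+2\tau P,\qquad\text{where }\mu=\rho+2\tau\ell ~.
\]
In the differentiable case, the exact minimizer $y^+$ of $P+D_\omega(\cdot,y)$ satisfies $\ip{\nabla P(y^+)}{y^+-w}+D_\omega(w,y^+)\le D_\omega(w,y)$ for all $w$. Being close to $y^+$ does not give this inequality, since $\nabla h$ may jump between nearby points. Nevertheless, one epoch gives it in expectation.

\begin{lemma}\label{lem:prox}
For every $w\in W_0$ and $j\ge1$,
\[
\E\left[\ip{\nabla P(y^{(j)})}{y^{(j)}-w}+D_\omega(w,y^{(j)})\right]~\le~\E\, D_\omega(w,y^{(j-1)})+\zeta ~,
\]
where $\zeta=48\,LNd^5\,rD/\alpha$.
\end{lemma}

The error $\zeta$ is negligible. So $O(n)$ gradients buy a proximal step in which $h$ has the weight $\mu=\tilde O(L/(n\tau)+\tau\ell)$. The first term pays for the size of the mirror map and the second for non-convexity. Our $\tau$ balances them.

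\section{Proofs}

Throughout, $C$ denotes an absolute constant that may change from line to line. We will use the three-point identity
\begin{equation}\label{eqn:three}
\ip{\nabla f(u)-\nabla f(y)}{u-x}=D_f(u,y)+D_f(x,u)-D_f(x,y) ~.
\end{equation}

\subsection{Proof of \thmref{thm:upper}}

Let $W_1=(1-\alpha)W$ and $G=D/\alpha$. Then $W_0+[-\alpha,\alpha]^d\subset W_1$ and $W_1+[-\alpha,\alpha]^d\subset W$. The second inclusion shows that subgradients of $h$ on $W_1$ have Euclidean norm at most $G$. We take $c$ so large that $r+2d^2\delta\le\alpha$. In particular, all the iterates lie in $W_1$. For a point $y\in W_1$ at which $h$ is differentiable, put
\[
e(y)=\sup_{u\in W_1}\frac1\delta\,D_h\big(y+\delta(u-y),\,y\big) ~.
\]
The first lemma takes the place of the variance bound.

\begin{lemma}\label{lem:chain}
Let $f$ and $2Lh-f$ be convex. Let $y,u\in W_1$ be such that $h$ is differentiable at $y+s_k(u-y)$ for $0\le k\le N$. Then, for every $x\in W_1$,
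\[
\ip{\nabla f(u)-\nabla f(y)}{u-x}~\le~\tau D_f(u,y)+\tfrac12D_{\psi_y}(x,u)+2L\big(e(y)+4Gd^{3/2}\delta\big) ~.
\]
\end{lemma}
\begin{proof}
The grid satisfies $s_1\le\delta$, $1-s_{N-1}\le\delta$, and
\begin{equation}\label{eqn:grid}
s_k-s_{k-1}=\tau s_{k-1}(1-s_k)\le\tau s_k(1-s_k)\qquad(1<k<N) ~,
\end{equation}
because the odds $s_k/(1-s_k)$ grow by the factor $1+\tau$. Let $\bar u_k=y+s_k(u-y)$ and $\bar x_k=y+s_k(x-y)$. Since $\bar u_k-\bar x_k=s_k(u-x)$ and $D_f(\bar x_k,\bar u_{k-1})\ge0$, identity \eqref{eqn:three} gives
\[
\ip{\nabla f(\bar u_k)-\nabla f(\bar u_{k-1})}{u-x}\le\frac{D_f(\bar u_k,\bar u_{k-1})}{s_k}+\frac{D_f(\bar x_k,\bar u_k)}{s_k} ~.
\]
Sum over $k=1,\ldots,N$. The left side telescopes. The second terms on the right add up to at most $2L\sum_kD_h(\bar x_k,\bar u_k)/s_k=\frac12D_{\psi_y}(x,u)$.

For the first terms, let $a_k=\ip{\nabla f(\bar u_k)-\nabla f(\bar u_{k-1})}{u-y}\ge0$. Then $D_f(\bar u_k,\bar u_{k-1})\le(s_k-s_{k-1})a_k$. The convex function $s\mapsto D_f(y+s(u-y),y)$ has slope at least $a_1+\cdots+a_k$ on $[s_k,1]$, and therefore $\sum_k(1-s_k)a_k\le D_f(u,y)$. By \eqref{eqn:grid}, the terms with $1<k<N$ add up to at most $\tau D_f(u,y)$. The term $k=1$ is at most $2Le(y)$, since $D_h(y+s(u-y),y)/s$ is non-decreasing in $s$. The term $k=N$ is at most
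\[
\delta a_N\le2L\delta\,\ip{\nabla h(u)-\nabla h(y)}{u-y}\le2L\cdot4Gd^{3/2}\delta ~. \qedhere
\]
\end{proof}

The next lemma says that rounding makes $e(\cdot)$ small, and that it preserves the optimality condition in expectation.

\begin{lemma}\label{lem:round}
(a) For every $z\in W_0$ we have $\E\,e(z+\xi)\le4Gd^5r$.

\noindent(b) For every $w\in W_0$, conditionally on $M_t$, we have $\E\ip{\nabla M_t(u_t)}{u_t-w}\le16LNG\sqrt d\,r$.
\end{lemma}
\begin{proof}
(a) Let $y=z+\xi$ and $a=2d^2\delta$, so that $\delta\|u-y\|_1\le a$ for all $u\in W_1$. A convex function on an $\ell_1$ ball is maximized at a vertex. Writing $\mathbf e_j$ for the standard basis, we get
\[
\delta\,e(y)\le\sum_{j,\pm}D_h(y\pm a\mathbf e_j,y)=\sum_{j=1}^d\big[h(y+a\mathbf e_j)+h(y-a\mathbf e_j)-2h(y)\big] ~.
\]
Fix $j$ and all the coordinates of $\xi$ except $\xi_j$. The $j$th term is $\varphi(\xi_j+a)-\varphi(\xi_j)$, where $\varphi(\xi_j)=h(y)-h(y-a\mathbf e_j)$ and $|\varphi|\le Ga$. Its mean is
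\[
\frac1{2r}\left(\int_r^{r+a}\varphi-\int_{-r}^{-r+a}\varphi\right)\le \frac{Ga^2}{r} ~.
\]
Hence $\E\,e(y)\le dGa^2/(r\delta)=4Gd^5r$.

(b) Write $u_t=z+\xi$. The function $\E M_t(\cdot+\xi)$ is differentiable, with gradient $\E\nabla M_t(\cdot+\xi)$. So the optimality of $z$ gives $\E\ip{\nabla M_t(u_t)}{z-w}\le0$. It remains to bound $\E\ip{\nabla M_t(u_t)}{\xi}$. The linear term of $M_t$ contributes zero. The gradient of the other two terms has norm at most $2G|\rho-\ell|+8LNG\le16LNG$, and $\|\xi\|_2\le\sqrt d\,r$.
\end{proof}

\begin{proof}[Proof of \lemref{lem:prox}]
Condition on $y=y^{(j-1)}$, and write $\psi=\psi_y$ and $q=n/(n+1)$. Let the inner loop run forever, and let $i_t$ be the index drawn at step $t$. Then $y^{(j)}=u_t$ for an independent time $t$ with probabilities $(1-q)q^t$. The vectors $u_t$, $v_t$ and $\theta_t$ are bounded uniformly in $t$, so all the series below converge absolutely. Define
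\[
g_t=\nabla P(y)+(\rho-\ell)\big(\nabla h(u_t)-\nabla h(y)\big)+v_t ~.
\]
Averaging over $i_t$ gives
\begin{equation}\label{eqn:mean}
\E[g_t\mid u_t]=\nabla P(u_t)+\nabla\omega(u_t)-\nabla\omega(y) ~.
\end{equation}
Since $q\theta_{t+1}=v_t-\nabla\psi(u_t)$, we have $g_t=\nabla M_t(u_t)+q\theta_{t+1}-\theta_t$. Summing by parts, with $\theta_0=0$,
\begin{equation}\label{eqn:parts}
\sum_{t\ge0}q^t\ip{g_t}{u_t-w}=\sum_{t\ge0}q^t\ip{\nabla M_t(u_t)}{u_t-w}+\sum_{t\ge0}q^t\ip{v_t-\nabla\psi(u_t)}{u_t-u_{t+1}} ~.
\end{equation}
Apply \lemref{lem:chain} to $f_{i_t}$ with $u=u_t$ and $x=u_{t+1}$, and multiply by $1+2\tau\le2$. This gives
\[
\ip{v_t-\nabla\psi(u_t)}{u_t-u_{t+1}}\le2\tau D_{f_{i_t}}(u_t,y)+\psi(u_{t+1})-\psi(u_t)+4L\big(e(y)+4Gd^{3/2}\delta\big) ~.
\]
Moreover, by \eqref{eqn:psi} and $1/q-1=1/n$,
\[
\sum_{t\ge0}q^t\big(\psi(u_{t+1})-\psi(u_t)\big)\le\frac1n\sum_{t\ge0}q^t\psi(u_t)\le\rho\sum_{t\ge0}q^tD_h(u_t,y) ~.
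\]
Insert both bounds into \eqref{eqn:parts}, multiply by $1-q$, and take expectations. Using \eqref{eqn:mean} and \lemref{lem:round}(b), and writing $u=y^{(j)}$, we obtain
\[
\E\ip{\nabla P(u)+\nabla\omega(u)-\nabla\omega(y)}{u-w}\le\E D_\omega(u,y)+16LNG\sqrt d\,r+4L\big(e(y)+4Gd^{3/2}\delta\big) ~.
\]
By \eqref{eqn:three}, the left side equals $\E[\ip{\nabla P(u)}{u-w}+D_\omega(u,y)+D_\omega(w,u)]-D_\omega(w,y)$. The terms $\E D_\omega(u,y)$ cancel. Finally, $y$ has the form $z+\xi$ with $z\in W_0$ and $\xi$ independent of $z$. By \lemref{lem:round}(a), the expected total error is at most $48LNGd^5r=\zeta$.
\end{proof}

We now prove the theorem. Let $w$ minimize $P$ over $W_0$. By convexity, $P(w)\le\inf_WP+2\alpha\Delta\le\inf_WP+\epsilon/2$. Put $Q=1+\mu/\lambda$ and $X_j=\E D_\omega(w,y^{(j)})$. We have $D_\omega\le QD_P$ and $\ip{\nabla P(u)}{u-w}=P(u)-P(w)+D_P(w,u)$. So \lemref{lem:prox} gives
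\[
\E[P(y^{(j)})-P(w)]+(1+1/Q)X_j\le X_{j-1}+\zeta ~.
\]
The first term is non-negative, since $\E P(z+\xi)\ge P(z)\ge P(w)$ for $z\in W_0$. Hence $X_j\le(1+1/Q)^{-j}X_0+Q\zeta$, and
\begin{equation}\label{eqn:final}
\E[P(y^{(T)})-P(w)]\le(1+1/Q)^{-(T-1)}X_0+2Q\zeta ~.
\end{equation}
Since $1/\tau\le2\sqrt n$, we have $N\le Cc\log(\Gamma)/\tau\le Cc\,\Gamma^2$ and $Q\le Cc\,\Gamma^3$. Also $LG\le4\Gamma^2\epsilon$. Thus $2Q\zeta\le Cc^2\,\Gamma^{12-c}\epsilon$, which is at most $\epsilon/8$ for a large absolute constant $c$. Next, $X_0\le4(\mu+L)Gd^{3/2}\le\Gamma^{C}\epsilon$. So $T=\lceil CQ\log\Gamma\rceil$ makes the right side of \eqref{eqn:final} at most $\epsilon/4$.

By the Chernoff bound, $4(n+1)T$ inner iterations fail to complete $T$ epochs with probability at most $e^{-T}$. In that case we output the current anchor, which adds at most $\Delta e^{-T}\le\epsilon/4$ to the expected error. The number of gradients is $O(nT)=O((n+n\mu/\lambda)\log\Gamma)$, and
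\[
n\mu=4LN+2n\tau\ell=O\big((L+\sqrt{n\ell L})\log\Gamma\big) ~.
\]
This proves \thmref{thm:upper}. \qed

\subsection{Proof of \thmref{thm:lower}}

The notation of this subsection is independent of the previous one. For integers $m,K\ge1$, we build $m$ random losses whose average is convex and takes about $mK$ queries to minimize. The theorem will follow by taking independent copies.

\paragraph{The average.}
Let
\[
\eta=\frac1{64K^2},\qquad\gamma=\frac{\eta}{4K},\qquad B=\frac{16K(mK+1)}{\gamma},\qquad d_0=KB^2,\qquad\beta=\frac1{16\sqrt m} ~.
\]
Index the coordinates of $\reals^{d_0}$ by $(k,a,b)\in[K]\times[B]\times[B]$. Let $V$ be the set of vectors whose coordinates are at least $1/(2d_0)$ and sum to at most $1$. On $V$, the function $h_0(w)=\log d_0+\sum_jw_j\log w_j$ takes values in $[0,\log d_0]$.

Set $b_0=1$ and draw a hidden path $b_1,\ldots,b_K$ uniformly from $[B]^K$. Define the affine functions
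\[
x_{k,b}=w_{k,b_{k-1},b},\qquad S_k=\eta+\sum_bx_{k,b},\qquad t_k=2x_{k,b_k}+4k\eta ~.
\]
Fix a non-increasing $C^\infty$ function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Let $J=\lceil\log_2K\rceil+3$ and $\Psi=\chi^J$. Let $Z_1,\ldots,Z_K\in[0,1]$ be independent, with $\Pr[Z_k>z]=\Psi(z)$. The function
\[
F(w)=\E_Z\max_{k\in[K]}\,(S_kZ_k-t_k)
\]
is convex. On $V$ the maximum lies in $[-3,2]$. So, with $A_k=1-\Psi((z+t_k)/S_k)$,
\begin{equation}\label{eqn:F}
F(w)=-3+\int_{-3}^2\Big(1-\prod_kA_k\Big)dz=-3+\int_{-3}^2\sum_k(1-A_k)\prod_{j<k}A_j\,dz ~.
\end{equation}

\paragraph{The losses.}
Let $\pi(x)=x\,\chi(x/\gamma-1)$ for $x>0$. Thus $\pi(x)=x$ for $x\le\gamma$, and $0\le\pi(x)\le\min\{x,2\gamma\}$. Put
\[
y_k=\frac{z+t_k-2\pi(x_{k,b_k})}{S_k},\qquad e_{k,b}=\frac{2\pi(x_{k,b})}{S_k} ~.
\]
Then $0\le e_{k,b}\le1/K$, $\sum_be_{k,b}\le2$, and $1-A_k=\Psi(y_k+e_{k,b_k})$. Draw independent standard Gaussians $X_{i,k,b}$ for $i\in[m]$, and define
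\begin{align*}
\sigma_{i,k,b}&=X_{i,k,b}-\frac1m\sum_{i'=1}^mX_{i',k,b}+\beta\,\mathbf 1[b=b_k] ~,\\
E_{i,k}&=\beta\,\Psi(y_k)+\sum_b\sigma_{i,k,b}\big(\Psi(y_k+e_{k,b})-\Psi(y_k)\big) ~,\\
g_i(w)&=-3\beta+\int_{-3}^2\sum_kE_{i,k}\prod_{j<k}A_j\,dz ~.
\end{align*}
The $g_i$ are $C^\infty$ on the positive orthant. The average of $E_{i,k}$ over $i$ is $\beta(1-A_k)$, so \eqref{eqn:F} gives $\frac1m\sum_ig_i=\beta F$ on $V$. We first show that the curvature of $g_i$ grows only polylogarithmically with $K$.

\begin{lemma}\label{lem:curv}
If $\bar\sigma\ge1$ and $|\sigma_{i,k,b}|\le\bar\sigma$ for all $k$ and $b$, then for all $w\in V$ and all $v$,
\[
|v^\top\nabla^2g_i(w)\,v|\le C\bar\sigma J^{12}\;v^\top\nabla^2h_0(w)\,v ~.
\]
\end{lemma}
\begin{proof}
Fix $z$, drop the index $i$, and let dots denote derivatives in $w$ along $v$. Put
\[
r_k^2=\frac1{S_k}\sum_b\frac{\dot x_{k,b}^2}{x_{k,b}},\qquad q_k=1-A_k+\frac1K\le2,\qquad I_k=\mathbf 1[\,|y_k|\le1\,] ~.
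\]
If $I_k=0$, then $A_k$ and $E_k$ are locally constant. Suppose that $I_k=1$. By Cauchy--Schwarz, $\sum_b|\dot x_{k,b}|\le S_kr_k$. Also $|\pi'|\le C$ and $|\pi''(x)|\le C/x$. A quotient $R=U/S_k$ satisfies $\dot R=(\dot U-R\dot S_k)/S_k$ and $\ddot R=(\ddot U-2\dot R\dot S_k)/S_k$. Therefore
\begin{equation}\label{eqn:inner}
|\dot y_k|+\sum_b|\dot e_{k,b}|\le Cr_k,\qquad|\ddot y_k|+\sum_b|\ddot e_{k,b}|\le Cr_k^2 ~.
\end{equation}
Considering the cases $\chi\ge1/2$ and $\chi<1/2$ shows that $\chi^{J-3}\le8\Psi+1/K$. Since $\Psi$ is $CJ$-Lipschitz, for $0\le p\le3$ and $s\in[y_k,y_k+1/K]$ we get
\[
|\Psi^{(p)}(s)|\le CJ^3\chi(s)^{J-3}\le CJ^4q_k ~.
\]
In particular, $|\Psi^{(p)}(y_k+e_{k,b})-\Psi^{(p)}(y_k)|\le CJ^4q_ke_{k,b}$ for $p\le2$. Now use the chain rule, \eqref{eqn:inner} and $\sum_be_{k,b}\le2$. With $M=CJ^4$, and for either value of $I_k$, we obtain
\[
|E_k|\le\bar\sigma Mq_k,\qquad|\dot A_k|+\frac{|\dot E_k|}{\bar\sigma}\le Mq_kr_kI_k,\qquad|\ddot A_k|+\frac{|\ddot E_k|}{\bar\sigma}\le Mq_kr_k^2I_k ~.
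\]

The second derivative of $E_k\prod_{j<k}A_j$ is a sum over the pairs $(j,l)\in[k]^2$ of differentiated factors. Let $Q_k=q_1+\cdots+q_k$. Since $A_a\le e^{1/K-q_a}$, the factors with indices outside the set $\{j,l,k\}$ have product at most $e^{7-Q_k}$. So the term $(j,l)$ has absolute value at most
\[
C\bar\sigma M^3\,r_jI_j\,r_lI_l\;e^{-Q_k}\prod_{a\in\{j,l,k\}}q_a ~.
\]
We have $2r_jI_jr_lI_l\le r_j^2I_j+r_l^2I_l$ and $\sum_{l\le k}\prod_{a\in\{j,l,k\}}q_a\le2q_k(2+Q_k)$. By the symmetry between $j$ and $l$, the second derivative of the whole integrand has absolute value at most
\[
C\bar\sigma M^3\Big(\sum_jr_j^2I_j\Big)\sum_kq_k(2+Q_k)e^{-Q_k} ~.
\]
The last sum is at most $\int_0^\infty(2+s)e^{-s}ds=3$, because this integrand is decreasing. Finally, $\int I_j\,dz\le2S_j$ and $\sum_jS_jr_j^2\le v^\top\nabla^2h_0(w)\,v$.
\end{proof}

We say that $w\in V$ \emph{touches} level $k$ if
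\begin{equation}\label{eqn:touch}
\sum_aw_{k,a,b}+\sum_aw_{k+1,b,a}\ge\gamma
\end{equation}
holds for $b=b_k$. The second sum is omitted when $k=K$. For given $w$ and $k$, at most $1/\gamma$ values of $b$ satisfy \eqref{eqn:touch}.

\begin{lemma}\label{lem:hide}
(a) If $w$ does not touch level $K$, then $F(w)-\min_VF\ge1/(4K)$.

\noindent(b) If $w$ touches none of the levels $k,\ldots,K$, then $g_i(w)$ and $\nabla g_i(w)$ are given by a formula that involves only $w$, the indices $b_1,\ldots,b_{k-1}$, and the numbers $\sigma_{i,j,b}$ with $j\le k$.
\end{lemma}
\begin{proof}
(a) We have $F(w)\ge-t_K\ge-2\gamma-1/(16K)$. Let $w^\circ\in V$ have $1/(2d_0)$ in every coordinate, plus $1/(2K)$ in each coordinate $(k,b_{k-1},b_k)$. Then
\[
F(w^\circ)\le\max_k(S_k-t_k)\le\frac1{2KB}-\frac1{2K}-3\eta ~,
\]
and the claim follows.

(b) The hypothesis also holds in a neighborhood of $w$. It gives $x_{k,b_k}<\gamma$, and $S_j\le2\eta$ for all $j>k$. If $A_k\ne0$, then $z>-t_k\ge-2\gamma-4k\eta$. In that case, for $j>k$ we have $y_j\ge(4\eta-2\gamma)/(2\eta)\ge1$ and hence $E_{i,j}=0$. So only the first $k$ summands in the definition of $g_i$ remain. Apart from its effect on $\sigma$, the index $b_k$ could enter these summands only through $y_k$. But $\pi(x_{k,b_k})=x_{k,b_k}$, so $y_k=(z+4k\eta)/S_k$.
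\end{proof}

\begin{lemma}\label{lem:queries}
If an algorithm makes at most $mK/4$ queries to $g_1,\ldots,g_m$, then its output touches level $K$ with probability at most $1/4$.
\end{lemma}
\begin{proof}
We may fix the random choices of the algorithm. By its \emph{points} we mean its query points and its output; there are at most $mK+1$ of them. The \emph{stage} of a query is one plus the highest level touched by it or by an earlier query, and is $1$ if no level has been touched. Let $\mathcal E_k$ be the event that some point touches a level $\ge k$ and that at most $m/2$ queries have stage $k$. If the output touches level $K$, then at least $K/2$ of these events occur. By Markov's inequality, it suffices to show that $\Pr[\mathcal E_k]\le1/8$.

Fix $k$ and consider the following simulated run. It computes stages using only the levels below $k$, answers each query by the formula of \lemref{lem:hide}(b) for its stage, and halts instead of answering more than $m/2$ queries of stage $k$. On $\mathcal E_k$, the real and simulated runs agree up to and including the first point that touches a level $\ge k$. Let $\mathcal B_j$ be the set of all $b$ that satisfy \eqref{eqn:touch} at level $j$ for some simulated point. Then $|\mathcal B_j|\le(mK+1)/\gamma=B/(16K)$, and $\mathcal E_k$ implies that $b_j\in\mathcal B_j$ for some $j\ge k$.

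For $j>k$ the simulation is independent of $b_j$, so $\Pr[b_j\in\mathcal B_j]\le1/(16K)$.

For $j=k$, let $\Pr_0$ be the law of the simulation when the term $\beta\,\mathbf 1[b=b_k]$ is deleted from $\sigma$ at level $k$. The law given $b_k=b$ differs from $\Pr_0$ only through the vector $(\sigma_{i,k,b})_{i\in[m]}$. The simulation reads at most $s=\lfloor m/2\rfloor$ entries of this vector. Under both laws the vector is exchangeable and independent of the other inputs, so the entries in the order of reading are distributed as its first entries. The first $s$ entries are Gaussian with covariance $I-\frac1m\mathbf 1\mathbf 1^\top$, and with mean $\beta\mathbf 1$ or $0$. The KL divergence between these two laws is $\beta^2s/(2(1-s/m))\le\beta^2m/2$. By Pinsker's inequality, their total variation distance is at most $\beta\sqrt m/2=1/32$. Hence
\[
\Pr[b_k\in\mathcal B_k]\le\frac1B\sum_b{\Pr}_0[b\in\mathcal B_k]+\frac1{32}\le\frac1{16K}+\frac1{32} ~.
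\]
Altogether, $\Pr[\mathcal E_k]\le1/16+1/32<1/8$.
\end{proof}

\paragraph{Independent copies.}
Let $\Lambda=\log(nL/\lambda)$ and
\[
m=\max\{1,\lfloor n\ell/L\rfloor\},\qquad p=\lfloor n/m\rfloor,\qquad K=\left\lfloor\frac{L\sqrt m}{C_1n\lambda\Lambda^{14}}\right\rfloor ~,
\]
where $C_1$ is a large absolute constant. Note that $pm\ge n/2$ and $3L\sqrt m\ge L+\sqrt{n\ell L}$.

Suppose first that $K\ge1$. Since $K\le L/\lambda$, we have $\log d_0\le C\Lambda$. Draw $p$ independent copies $(F_j,g_{j,1},\ldots,g_{j,m})$ of the construction. Call the draw \emph{good} if all the numbers $\sigma$ are at most $C\sqrt\Lambda$ in absolute value. By a union bound, this has probability at least $7/8$. For a good draw, \lemref{lem:curv} shows that the functions $Hh_0\pm g_{j,i}$ are convex on $V$, where $H=C\Lambda^{13}\ge1$. None of these constants depends on $C_1$.

Let $W=V^p$, $h(w)=\sum_jh_0(w^{(j)})$ and $D=p\log d_0$. Let $\iota=1$ if $m\ge2$ and $\iota=0$ otherwise. To each pair $(j,i)\in[p]\times[m]$ we assign the loss
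\[
\frac L4\left(\frac{g_{j,i}(w^{(j)})}{H}+\iota\,h_0(w^{(j)})\right)+\left(\lambda-\iota\,\frac{Lm}{4n}\right)h(w) ~.
\]
The remaining $n-pm$ losses consist of the second summand alone. The average of all the losses is
\[
P(w)=a\sum_{j=1}^pF_j(w^{(j)})+\lambda h(w),\qquad\text{where }a=\frac{L\sqrt m}{64nH} ~.
\]
So $P-\lambda h$ is convex and $\max P-\min P\le5ap+\lambda D\le5LD$. For a good draw, the rest of \eqref{eqn:assume} holds too. The upper curvature of each loss is at most $L/2+\lambda\le L$. If $m\ge2$, the first summand is convex and $Lm/(4n)\le\ell$. If $m=1$, then $g_{j,1}=\beta F_j$ and every loss is convex.

For small $c_0$, the number of queries in the theorem is at most $nK/16\le pmK/8$. Then at least $p/2$ copies receive at most $mK/4$ queries each. Fix $j$, regard the other copies as internal randomness of the algorithm, and stop it if it tries to exceed $mK/4$ queries to copy $j$. By \lemref{lem:queries}, the probability that copy $j$ receives at most $mK/4$ queries and $\hat w^{(j)}$ touches level $K$ is at most $1/4$. So the number $U$ of copies in which the output does not touch level $K$ satisfies $\E U\ge p/4$. Draws that are not good contribute at most $p/8$ to this expectation. Hence there is a good draw for which $\E U\ge p/8$. For this draw, \lemref{lem:hide}(a) gives
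\[
\E[P(\hat w)]-\min_WP\ge\frac{ap}{32K}-\lambda D\ge\lambda D ~,
\]
where the last step holds because $a/(32K)\ge2\lambda\log d_0$ for large $C_1$.

Suppose now that $K=0$. For small $c_0$, the number of queries is then at most $n/2$. Take $W=V$ and $h=h_0$ in dimension $d_0=3$, with $D=\log3$. Draw $i^*\in[n]$ and $s\in\{\pm1\}$ uniformly, and let
\[
\phi_i(w)=\lambda h(w)+8n\lambda D\,s\,(w_1-w_2)\,\mathbf 1[i=i^*] ~.
\]
These losses satisfy \eqref{eqn:assume}. Since $w_1-w_2$ ranges over $[-\frac12,\frac12]$, we have $\max P-\min P\le9\lambda D\le5LD$. With probability at least $1/2$ the index $i^*$ is never queried, and on this event the output is independent of $s$. So the expected error is at least $\frac12\cdot4\lambda D-\lambda D=\lambda D$. This proves \thmref{thm:lower}. \qed

\end{document}
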